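# Null controllability of the heat equation in a box from a straight segment, as the limit of internal controllability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study null controls for the Dirichlet heat equation in an $n$-dimensional rectangular box when the control region shrinks to a flat disc of dimension $d$, with $1\le d\le n-2$. If $n\ge 2d+2$, no such disc controls the equation. If $n\le 2d+1$, then for almost every direction every disc controls it in any time, and the rescaled internal controls of minimal norm converge strongly. In particular, an arbitrarily short straight segment with almost any direction null controls the heat equation in a three-dimensional box, at the sharp cost $\exp(T^{-3+o(1)})$. In the cube, every direction with algebraic, rationally independent coordinates has this property. The same dimensional threshold and the same convergence hold for boundary controls on a disc in the face $x_n=0$, when the diffusion in the variable $x_n$ is $x_n^\alpha$ with $0\le\alpha<2$. The proofs use polynomial interpolation on the space-time frequencies of the observed solution.

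## 1. Introduction and statement of the main results

Fix $T>0$, $\alpha\in[0,2)$ and integers $n\ge3$ and $1\le d\le n-2$. We write

$$\Omega=(0,\ell_1)\times\dots\times(0,\ell_n),\qquad Q=(0,T)\times\Omega,\qquad \mathcal Av=-\sum_{i<n}\partial_i^2v-\partial_n(x_n^\alpha\partial_nv),$$

with the normalization $\ell_n=1$. The operator $\mathcal A$ carries Dirichlet conditions, except on the face $x_n=0$ when $\alpha\ge1$, where $x_n^\alpha\partial_nv=0$.

Let $\Pi$ be a linear subspace of dimension $d$, and let $\Sigma=\{x_0+s:\ s\in\Pi,\ |s|<r_0\}$ be a disc with direction $\Pi$. We consider two configurations.

* **(I) Interior disc.** Here $\alpha=0$ and $\overline\Sigma\subset\Omega$. We put $n'=n$ and $G=\{\zeta\in\Pi^\perp:|\zeta|<1\}$.
* **(B) Boundary disc.** Here $\alpha\in[0,2)$ and $\overline\Sigma$ lies in the open face $x_n=0$, so that $\Pi\subset\mathbb R^{n-1}$. We put $n'=n-1$ and $G=\{\zeta\in\Pi^\perp:|\zeta|<1,\ \zeta_n>0\}$.

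Choose $\varepsilon_0\in(0,1]$ such that the tubes $\omega_\varepsilon=\Sigma+\varepsilon G$ lie in $\Omega$ for $0<\varepsilon\le\varepsilon_0$. Our subject is the limit, as $\varepsilon\to0$, of the internal null controllability problem

$$\partial_tu_\varepsilon+\mathcal Au_\varepsilon=h_\varepsilon\chi_{\omega_\varepsilon}\ \text{ in }Q,\qquad u_\varepsilon(0)=u_0,\qquad u_\varepsilon(T)=0.\tag{1.1}$$

In configuration (I), the expected limit is

$$\partial_tu-\Delta u=g\,\delta_\Sigma\ \text{ in }Q,\qquad u|_{\partial\Omega}=0,\qquad u(0)=u_0,\qquad u(T)=0,\tag{1.2}$$

where $\delta_\Sigma$ is the $d$-dimensional measure on $\Sigma$ and $g\in L^2((0,T)\times\Sigma)$. In configuration (B), it is

$$\begin{cases}\partial_tu+\mathcal Au=0&\text{in }Q,\\ u=g\,\delta_\Sigma\ \ (\text{if }\alpha<1),\qquad -x_n^\alpha\partial_nu=g\,\delta_\Sigma\ \ (\text{if }\alpha\ge1)&\text{on }\{x_n=0\},\\ u=0&\text{on the other faces},\\ u(0)=u_0,\quad u(T)=0.\end{cases}\tag{1.3}$$

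Fabre [10] recovered boundary controls for the wave equation from controls in a thin layer, and Chaves-Silva, Puel and Santos [8] did so for the heat equation. Our starting point is the paper of Araújo, Demarque and Viana [2]. They treated $\partial_t-\partial_x(x^\alpha\partial_x)$ on $(0,1)$ with controls in $(1-\varepsilon,1)$, using the Carleman estimates of [1], and they asked about higher dimensions and about the degenerate endpoint. In all these works the limit set has codimension one. Letrouit [18] studied an interval shrinking to an interior point in dimension one, where Dolecki's theorem [9] describes the limit problem. He asked what happens in higher dimensions when the region shrinks to a submanifold [18, Section 1.3].

In codimension two or more, the main question is whether the limit problem is controllable at all. Galkowski and Léautaud [11] proved null controllability from a hypersurface, using two controls. Burq and Moyano [4] treated sets of Hausdorff dimension close to $n$. Green, Le Balc'h, Martin and Orsoni [13] reached every dimension above $n-1$, and they also constructed special observable sets of smaller dimension; see also [16]. Castro and Zuazua [7] studied approximate controllability from oscillating manifolds. For controls at a degenerate boundary, see [5, 14] in dimension one and [15] in dimension two. We know of no earlier null controllability result for a fixed segment in dimension three.

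The two usual methods do not apply to a segment. The classical moment method needs the reciprocals of the eigenvalues to be summable. The Lebeau–Robbiano method [17] needs a spectral inequality, and a dimension count gives normalized sums of eigenfunctions with eigenvalues at most $R^2$ that are smaller than $e^{-cR^3}$ on the segment. Dissipation only provides the factor $e^{-TR^2}$.

We now fix the notions of trace and of solution. Let $\mathcal V$ be the space of finite real linear combinations of eigenfunctions of $\mathcal A$.

**Definition 1.1.** In configuration (B) with $\alpha<1$, set

$$\mathcal Ov=(x_n^\alpha\partial_nv)|_\Sigma,\qquad\beta=1-\alpha,\qquad\psi(\zeta)=\zeta_n^\beta/\beta .$$

In all other cases, set $\mathcal Ov=v|_\Sigma$, $\beta=0$ and $\psi=1$.

**Definition 1.2.** Let $u_0\in L^2(\Omega)$ and $g\in L^2((0,T)\times\Sigma)$. The *solution by transposition* with these data is given by

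$$\langle u(t),f\rangle=(u_0,e^{-t\mathcal A}f)+\int_0^t\!\int_\Sigma g(t')\,\mathcal Oe^{-(t-t')\mathcal A}f\,dx\,dt',\qquad f\in\mathcal V.$$

We call $g$ a *null control* if $u(T)=0$. The *cost* $\mathcal K(T)\in(0,\infty]$ is the least constant such that every $u_0$ has a null control with $\|g\|\le\mathcal K(T)\|u_0\|$.

Below, "almost every $\Pi$" refers to the rotation invariant measure on the $d$-dimensional subspaces of $\mathbb R^{n'}$.

**Theorem 1.3.** *Consider configuration (I) or (B).*

*(a) Let $n\ge2d+2$. For every disc $\Sigma$ and every $T>0$, some $u_0\in L^2(\Omega)$ has no null control.*

*(b) Let $n\le2d+1$. For almost every $\Pi$, and for every disc $\Sigma$ with direction $\Pi$, the cost $\mathcal K(T)$ is finite for all $T>0$. Moreover, for every $\delta>0$ and all small $T$,*

$$\exp\big(cT^{-\gamma}\big)\le\mathcal K(T)\le\exp\big(C_\delta T^{-\gamma^*-\delta}\big),\qquad\gamma=\frac n{2d+2-n},\tag{1.4}$$

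*where $\gamma^*=\gamma$ in configuration (I) and $\gamma^*=n$ in configuration (B).*

*(c) Let $\Sigma$ be as in (b), $T>0$ and $u_0\in L^2(\Omega)$. Then (1.1) is solvable. If $h_\varepsilon$ and $g$ are the null controls of minimal $L^2$ norm on $\omega_\varepsilon$ and on $\Sigma$, then*

$$\varepsilon^{\,n-d+\beta}\,h_\varepsilon(t,x+\varepsilon\zeta)\longrightarrow\frac{g(t,x)\,\psi(\zeta)}{\|\psi\|^2_{L^2(G)}}\quad\text{strongly in }L^2((0,T)\times\Sigma\times G).$$

*In particular, $\varepsilon^{\beta+(n-d)/2}\|h_\varepsilon\|\to\|g\|/\|\psi\|_{L^2(G)}$. The states satisfy $(u_\varepsilon(t),f)\to\langle u(t),f\rangle$ for all $t$ and all $f\in\mathcal V$. In configuration (I) with $n=3$, they converge in $L^2(Q)$.*

In the cube we can also name directions that work.

**Theorem 1.4.** *Consider configuration (I) with $\Omega=(0,1)^3$. Let $b_1,b_2,b_3$ be real algebraic numbers that are linearly independent over $\mathbb Q$. Then the conclusions of Theorem 1.3(b) and (c) hold for every segment $\Sigma$ with direction $b=(b_1,b_2,b_3)$.*

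**Remark 1.5.** The exponents $\gamma$ and $\gamma^*$ agree in configuration (I), and also in configuration (B) when $n=2d+1$. For the segments of Theorems 1.3(b) and 1.4 in dimension three, this gives

$$\log\mathcal K(T)=T^{-3+o(1)}\qquad\text{as }T\to0,$$

whereas an open control region gives $\log\mathcal K(T)=O(1/T)$. An example is any segment inside the cube with direction $(1,\sqrt2,\sqrt3)$.

Our method treats time and space together. On $(0,T)\times\Sigma$, a solution is an exponential sum whose frequencies are points of $\mathbb R^{1+d}$, and about $R^n$ of them correspond to eigenvalues at most $R^2$. In configuration (I), we construct Lagrange polynomials for these points, of degree $R^{n/(d+1)+o(1)}$ and with controlled coefficients. Dissipation absorbs the resulting loss when $n/(d+1)<2$. The frequencies may form clusters, and we handle this with a counting argument in the spirit of Siegel's lemma. Germain, Moyano and Zhu [12] used Lagrange polynomials on lattice points and dimension counts to study single toral eigenfunctions.

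Section 2 contains the spectral facts and the interpolation results. Section 3 proves an observability inequality that is uniform in $\varepsilon$. The two theorems are proved in Section 4, and open questions are discussed in Section 5. A lattice point estimate is proved in the Appendix.

## 2. Preliminaries

Unless stated otherwise, the constants $C,c>0$ do not depend on $\varepsilon$, on $T$, on the frequency parameter $R$, or on the data.

### 2.1. Eigenfunctions and traces

Put $\kappa=1-\alpha/2$ and $\nu=|1-\alpha|/(2-\alpha)$, and let $\iota_j$ be the positive zeros of the Bessel function $J_\nu$. With our boundary conditions, the operator $-\partial_x(x^\alpha\partial_x)$ on $(0,1)$ has the simple eigenvalues $\mu_j=\kappa^2\iota_j^2$. Its normalized eigenfunctions are

$$\phi_j(x)=\sqrt{2\kappa}\,|J_\nu'(\iota_j)|^{-1}x^{(1-\alpha)/2}J_\nu(\iota_jx^\kappa);$$

see [5, 6, 14]. By [22], we have $\iota_j=\pi(j+\frac\nu2-\frac14)+O(1/j)$ and $|J'_\nu(\iota_j)|\asymp j^{-1/2}$. Hence

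$$\mu_j=\kappa^2\pi^2\big(j+\tfrac\nu2-\tfrac14\big)^2+O(1).\tag{2.1}$$

The even entire function $E(y)=\Gamma(\nu+1)(2/y)^\nu J_\nu(y)$ satisfies $E(0)=1$ and $|E|\le1$ on $\mathbb R$. In configuration (B) we can write $\phi_j(x_n)=a_j\psi(x)E(\iota_jx_n^\kappa)$, with $a_j\asymp j^{\nu+1/2}$.

For $v\in\mathcal V$ and $(x,\zeta)\in\Sigma\times G$, define

$$\mathcal O_\varepsilon v(x,\zeta)=\varepsilon^{-\beta}v(x+\varepsilon\zeta)\quad(\varepsilon>0),\qquad\mathcal O_0v(x,\zeta)=\mathcal Ov(x)\,\psi(\zeta).$$

Let $\Lambda=\prod_{i\le n'}(\pi/\ell_i)\mathbb Z$. The set of space-time frequencies is

$$\mathcal Z=\{(|\xi|^2,\xi):\xi\in\Lambda\}\ \text{ in (I)},\qquad\mathcal Z=\{(|\xi|^2+\mu_j,\xi):\xi\in\Lambda,\ j\ge1\}\ \text{ in (B)}.$$

We write its elements as $z=(\lambda,\xi)$.

Let $\Phi$ belong to the orthonormal basis of product eigenfunctions of $\mathcal A$, with eigenvalue $\lambda$. Expanding the sines into exponentials gives

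$$\mathcal O_\varepsilon\Phi(x_0+s,\cdot)=\sum_{z=(\lambda,\xi)\in\mathcal Z(\Phi)}e^{i\xi\cdot s}\,w_{z,\varepsilon},\qquad w_{z,\varepsilon}\in L^2(G).\tag{2.2}$$

The sets $\mathcal Z(\Phi)\subset\mathcal Z$ are pairwise disjoint, and each has $2^{n'}$ elements. Up to a factor of constant modulus, $w_{z,\varepsilon}(\zeta)$ equals $e^{i\xi\cdot(x_0+\varepsilon\zeta)}$ in (I). In (B), it has the additional factor $a_j\psi(\zeta)E(\iota_j(\varepsilon\zeta_n)^\kappa)$, in which $E\ge1/2$ whenever $\zeta_n\le cj^{-1/\kappa}$. Therefore, for $0\le\varepsilon\le\varepsilon_0$,

$$c(1+\lambda)^{-C}\le\|w_{z,\varepsilon}\|_{L^2(G)}\le C(1+\lambda)^C,\qquad\lim_{\varepsilon\to0}\|w_{z,\varepsilon}-w_{z,0}\|_{L^2(G)}=0.\tag{2.3}$$

### 2.2. Interpolating sets

The norm of a polynomial is the sum of the moduli of its coefficients. This norm is submultiplicative.

**Definition 2.1.** A finite set $Y\subset\mathbb R^{1+d}$ is *$D$-interpolating* if, for each $y\in Y$, some real polynomial of degree at most $D$ and norm at most $e^D$ equals $1$ at $y$ and vanishes on $Y\setminus\{y\}$.

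For a $d\times n'$ matrix $B$ and $z=(\lambda,\xi)$, put $z_B=(\lambda,B\xi)$. We say that $B$ *has exponent $\sigma$* if $z\mapsto z_B$ is injective on $\mathcal Z$ and, for every $\delta>0$ and all $R\ge1$, the set $\{z_B:z\in\mathcal Z,\ \lambda\le R^2\}$ is $C_\delta R^{\sigma+\delta}$-interpolating.

**Lemma 2.2.** *Let $Y\subset\mathbb R^{1+d}$ be finite.*

*(a) Suppose that real polynomials $F_y$, $y\in Y$, of degree at most $m$ and norm at most $A$, satisfy $F_y(y)=1$ and $\sum_{y'\ne y}|F_y(y')|\le1/2$. Then $Y$ has Lagrange polynomials of degree at most $m$ and norm at most $2A$.*

*(b) Let $P\ge2$. Suppose that $Y$ has at most $P$ points, all of modulus at most $P$, at mutual distances at least $1/P$. If $Y$ is a union of $D_l$-interpolating sets $Y_l$, then $Y$ is $\sum_l(D_l+C\log P)$-interpolating.*

*Proof.* (a) By a Neumann series, the inverse of the matrix $(F_y(y'))$ has absolute row sums at most $2$.

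(b) Fix $y_0\in Y$. For $y\ne y_0$, choose an affine function $L_y$ of norm at most $CP^2$ with $L_y(y)=1$ and $L_y(y_0)=0$. Let $F_{l,y}$ be the Lagrange polynomials of $Y_l$, and put

$$G_l=F_{l,y_0}\ \text{ if }y_0\in Y_l,\qquad G_l=1-\sum_{y\in Y_l}L_yF_{l,y}\ \text{ otherwise}.$$

Then $G_l(y_0)=1$, and $G_l$ vanishes on $Y_l\setminus\{y_0\}$. The product of the $G_l$ is the required polynomial. ∎

The next lemma produces auxiliary polynomials by pigeonholing, as Siegel's lemma does. It also guarantees that they are large at one prescribed point.

**Lemma 2.3.** *Let $Z$ and $\mathcal F$ be finite nonempty sets, and let $\Theta>1$ and $a\ge1$. Let $(X_z)_{z\in Z}$ be maps on $\mathcal F$, each taking at most $\Theta^a$ values. Suppose that the joint map takes at least $\Theta^{2\#Z}$ values. Then there is $Z^*\subset Z$, with $\#Z^*\ge\#Z/a$, that has the following property. For each $z\in Z^*$, there are at least $\Theta$ elements of $\mathcal F$ on which $X_z$ takes distinct values while every $X_{z'}$, $z'\in Z^*\setminus\{z\}$, is constant.*

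*Proof.* For $S\subset Z$, let $V(S)$ be the number of values of $(X_z)_{z\in S}$, with $V(\emptyset)=1$. Choose $Z^*$ maximizing $V(S)\Theta^{-\#S}$. Then

$$\Theta^{a\#Z^*}\ge V(Z^*)\ge V(Z)\Theta^{-\#Z}\ge\Theta^{\#Z}.$$

Maximality also gives $V(Z^*)\ge\Theta V(Z^*\setminus\{z\})$ for each $z\in Z^*$. The pigeonhole principle completes the proof. ∎

We also need an elementary form of Cartan's lemma. From now on, Lebesgue measure on $[-1,1]^p$ is normalized to have mass one.

**Lemma 2.4.** *Let $F$ be a polynomial of degree at most $m$ in each of $p$ variables, with a coefficient of modulus at least $A>0$. Let $0<\vartheta\le1$. Then $|F|\ge A(\vartheta/3)^{mp}$ on $[-1,1]^p$, outside a set of measure at most $mp\vartheta$.*

*Proof.* For $p=1$, remove the points within distance $\vartheta$ of a root. At every remaining point $x$, each root $w$ satisfies $|x-w|\ge\vartheta(1+|w|)/3$. Multiplying over the roots gives $|F(x)|\ge(\vartheta/3)^m\|F\|$. For $p>1$, expand $F$ in powers of the first variable. Apply the induction hypothesis to the term that contains the large coefficient, and then apply the case $p=1$. ∎

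### 2.3. Interpolation for almost every direction

Let $\mathcal B$ be the set of $d\times n'$ matrices with entries in $[-1,1]$. In this subsection only, configuration (I) is also allowed to have $n\ge2$ and $d=n-1$. That case is needed as an auxiliary step for (B).

The following lemma is the main step. It turns separation on average over $B$ into interpolation for nearly every $B$.

**Lemma 2.5.** *Let $R\ge2$ and $k\in[R,R^3]$ be integers. Let $Z$ be a set of at most $R^{n+1}$ points $(\lambda,\xi)\in[0,R^2]\times\mathbb R^{n'}$ with $|\xi|\le R$. Suppose that every $z=(\lambda,\xi)\in Z$ satisfies*

$$\sum_{\substack{(\lambda',\xi')\in Z\setminus\{z\}\\|\lambda'-\lambda|\le R^2/k}}\Big(\frac R{k|\xi-\xi'|}\Big)^d\le\frac12(2\sqrt n)^{-d}.\tag{2.4}$$

*Then $Z$ splits into at most $C\log R$ classes with the following property. For all $B\in\mathcal B$ outside a set of measure at most $1/R$, the image of each class under $z\mapsto z_B$ is $Ck\log^2R$-interpolating.*

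*Proof.* Say that $z\in Z$ is *isolated at $B$* if every other $z'\in Z$ satisfies $|\lambda-\lambda'|>R^2/k$ or $|B(\xi-\xi')|_\infty>R/k$.

*Step 1: interpolation on isolated points.* Let $q=4nk+1$, let $T_q$ be the Chebyshev polynomial, and put $P(y)=T_q(y)/(T_q'(0)y)$. Then $P(0)=1$, $\|P\|\le3^q$, and $|P(y)|\le\min(1,1/(q|y|))$ on $[-1,1]$. Put $l=\lceil\log_2(2\#Z)\rceil$ and $m=(d+1)lq$, so that $2k\le m\le Ck\log R$.

If $z$ is isolated at $B$, consider the polynomial

$$\Big[P\Big(\frac{y_0-\lambda}{2nR^2}\Big)\prod_{i=1}^dP\Big(\frac{y_i-(B\xi)_i}{2nR}\Big)\Big]^l .$$

It equals $1$ at $z_B$, and its modulus is at most $2^{-l}$ at $z'_B$ for every $z'\ne z$. By Lemma 2.2(a), the images of the points isolated at $B$ have Lagrange polynomials $Q_{B,z}$ of degree at most $m$ and norm at most $2\cdot3^m$.

*Step 2: a grid of matrices.* Put $p=dn'$. Let $\mathcal G$ consist of the $(m+1)^p$ matrices with entries in $\{-1+2i/m:0\le i\le m\}$.

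Let $0<|\eta|\le2R$, and let $\eta_i$ be a coordinate of largest modulus. Fix all entries of a row $b$ except $b_i$. At most $1+mR/(k|\eta_i|)\le2mR/(k|\eta_i|)$ grid values of $b_i$ satisfy $|b\cdot\eta|\le R/k$. So the proportion of $B\in\mathcal G$ with $|B\eta|_\infty\le R/k$ is at most $(2\sqrt nR/(k|\eta|))^d$. By (2.4), each $z$ is isolated at no fewer than half of the matrices of $\mathcal G$.

*Step 3: polynomials that depend on $B$.* Let $Z'\subset Z$ be nonempty. Let $\mathcal I$ be the set of pairs $(B',z)\in\mathcal G\times Z'$ with $z$ isolated at $B'$. Then $\#\mathcal I\ge\frac12(m+1)^p\#Z'$.

The tensor Lagrange polynomials $L_{B'}$ of $\mathcal G$ have degree $m$ in each entry and norm at most $m^{mp}$. Let $N=R^{C_1m}$, where the integer $C_1$ will be chosen large. For each map $h:\mathcal I\to\{1,\dots,N\}$ and each $z\in Z'$, define

$$F_h(B,y)=\sum_{(B',z')\in\mathcal I}h(B',z')\,L_{B'}(B)\,Q_{B',z'}(y),\qquad F_h^z(B)=F_h(B,z_B).$$

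Both polynomials have norm at most $NR^{Cm}$, with $C$ independent of $C_1$. We have $F_h^z(B')=h(B',z)$ for $(B',z)\in\mathcal I$. The polynomial $F^z_h$ has degree at most $2m$ in each entry of $B$, so it is described by $J=(2m+1)^p$ coefficients.

Multiply these coefficients by $2J$ and take integer parts. This defines $X_z(h)\in\mathbb Z^J$, and

$$X_z(h)=X_z(h')\quad\Longrightarrow\quad|F^z_h-F^z_{h'}|\le1/2\ \text{ on }\mathcal B.\tag{2.5}$$

Since $h$ takes integer values, the joint map $(X_z)_{z\in Z'}$ is injective. With $\Theta=N^{(m+1)^p/4}$, it therefore takes at least $\Theta^{2\#Z'}$ values. For large $C_1$, each $X_z$ takes at most $N^{2J}\le\Theta^{2^{p+3}}$ values.

Lemma 2.3 gives a class $Z^*\subset Z'$ with $\#Z^*\ge2^{-p-3}\#Z'$. Fix $z\in Z^*$. Among $\Theta$ or more distinct points of $\mathbb Z^J$, two differ in some coordinate by at least $\Theta^{1/J}-1$. Hence there is a difference $F=F_h-F_{h'}$ such that:

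* $F^z$ has a coefficient of modulus at least $(N^{2^{-p-2}}-2)/(2J)$;
* $|F^{z'}|\le1/2$ on $\mathcal B$ for every $z'\in Z^*\setminus\{z\}$, by (2.5).

*Step 4: fixing $B$.* Apply Lemma 2.4 to $F^z$ with $\vartheta=(2mpR\,\#Z)^{-1}$. We have $(\vartheta/3)^{2mp}\ge R^{-Cm}$, again with $C$ independent of $C_1$. So we may fix $C_1$ such that $|F^z(B)|\ge\#Z$ outside a set of measure at most $(R\,\#Z)^{-1}$.

Suppose that $B$ avoids these sets for all $z\in Z^*$. Then the polynomials $F(B,\cdot)/F^z(B)$ satisfy the hypotheses of Lemma 2.2(a), with degree at most $m$ and norm at most $R^{Cm}$. The image of $Z^*$ is thus $Cm\log R$-interpolating.

Start with $Z'=Z$, remove $Z^*$, and repeat. This construction does not depend on $B$, and it exhausts $Z$ in at most $C\log R$ steps. Each point of $Z$ contributes one exceptional set, so their union has measure at most $1/R$. ∎

To check (2.4), we use the following estimate, which is proved in the Appendix.

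**Lemma 2.6.** *Let $n\ge3$ and $W\ge1$, and let $q_1,\dots,q_n$ be real polynomials of degree two. Let $I_1,\dots,I_{n-1}$ be blocks of $\rho$ consecutive integers, and let $I_n$ be a block of $\rho'$ consecutive integers, where $2\le\rho\le\rho'$. The number of $j\in\prod_iI_i$ with $|\sum_iq_i(j_i)|\le W$ is at most*

$$C(\log2\rho')^C\times\begin{cases}W\rho+\sqrt{\rho'}\,(W+\rho)&\text{if }n=3,\\ W\rho^{\,n-5/2}\sqrt{\rho'}&\text{if }n\ge4.\end{cases}$$

*The constant $C$ depends only on $n$ and on the leading coefficients.*

**Proposition 2.7.** *Let $n\le2d+1$. Almost every $B\in\mathcal B$ has exponent $n/(d+1)$ in configuration (I), and exponent $2n/(n+1)$ in configuration (B).*

*Proof.* Put $d_*=d$ in (I) and $d_*=(n-1)/2$ in (B). Then $d_*\le d$, and the claimed exponent is $\sigma=n/(d_*+1)\in[1,2)$. Let $R$ be a large power of two, and put $W=R^{2-\sigma}$.

In (I), let $Z_R$ consist of the points of $\mathcal Z$ with $R/2<|\xi|\le R$. In (B), use (2.1) to choose $j_0\le CW$ such that $\mu_{j+1}-\mu_j>2W$ for $j>j_0$. Then let $Z_R$ consist of the points with $\lambda\le R^2$ and $j>j_0$.

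Fix $z\in Z_R$. Let $\mathcal N(\rho)$ be the number of $z'\in Z_R$ with $|\lambda'-\lambda|\le W$ and $|\xi'-\xi|\le\rho$. We claim that

$$\mathcal N(\rho)\le C(\log R)^C\,WR^{n-2}(\rho/R)^{d_*}\qquad\text{for }1\le\rho\le2R.\tag{2.6}$$

* *Case (I), $d=n-1$.* Here $W=R$, and the points $\xi'$ lie at bounded distance from the sphere of radius $|\xi|$. Hence $\mathcal N(\rho)\le C\rho^{n-1}$.
* *Case (I), $d\le n-2$.* Lemma 2.6, with $\rho'\asymp\rho$, gives $\mathcal N(\rho)\le C(\log R)^CW\rho^{n-2}$. For $n=3$ we use here that $W=\sqrt R$.
* *Case (B), $n\ge4$.* By (2.1), Lemma 2.6 applies with $\rho'\asymp R$ and with $W+C$ in place of $W$. It gives (2.6), because $n-5/2\ge d_*$.
* *Case (B), $n=3$.* Here $W=\sqrt R$, and Lemma 2.6 gives (2.6) for $\rho\ge W$. For $\rho\le W$, each $\xi'$ admits at most one index $j$, so $\mathcal N(\rho)\le C\rho^2\le CW\rho$.

Take $k=\lceil R^\sigma(\log R)^{C_2}\rceil$. In the sum (2.4), we have $\xi'\ne\xi$, and $R/(k|\xi-\xi'|)\le1$ for large $R$. Replacing $d$ by $d_*$ can therefore only increase the sum. By (2.6) and a dyadic decomposition, the sum is at most

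$$C(\log R)^CR^{n-\sigma}k^{-d_*}\le C(\log R)^{C-C_2d_*}.$$

So (2.4) holds when $C_2$ and $R$ are large. By the Borel–Cantelli lemma, almost every $B$ satisfies the conclusion of Lemma 2.5 for $Z_R$, for all large dyadic $R$.

For $\eta\in\Lambda\setminus\{0\}$, the set where $|B\eta|\le|\eta|^{-n}$ has measure at most $C|\eta|^{-n-1}$. Hence almost every $B$ also satisfies $|B\eta|\ge c|\eta|^{-n}$ for all such $\eta$. The points $z_B$ with $\lambda\le R^2$ are then distinct and $cR^{-n}$-separated. Lemma 2.2(b) applies to them with $P=R^C$.

In (I), we combine the classes of all dyadic annuli up to radius $R$. The finitely many remaining points are treated as one-point classes. This proves the proposition in (I).

In (B), we must add the layers $j\le j_0$. Each layer is contained in a translate, by $(\mu_j,0)$, of the set of configuration (I) in dimension $n-1$. This translation multiplies the norm of a polynomial of degree $D$ by at most $(1+R^2)^D$. By the case just proved, for almost every $B$ each layer is $C_\delta R^{(n-1)/(d+1)+\delta}$-interpolating. There are at most $CR^{2/(n+1)}$ layers, and

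$$\frac2{n+1}+\frac{n-1}{d+1}\le\frac{2n}{n+1}.$$

Lemma 2.2(b) completes the proof. ∎

### 2.4. Interpolation for algebraic directions

This subsection is needed only for Theorem 1.4. It uses two published results, in which the constants do not depend on the coefficients of the equations.

* **Binyamini–Cluckers–Kato [3].** Let $\mathbb K$ be a number field. There is $C_{\mathbb K}$ such that a geometrically irreducible plane curve of degree $D$ over $\mathbb K$ has at most $C_{\mathbb K}D^2H^{C_{\mathbb K}/D}(\log H)^{C_{\mathbb K}}$ points over $\mathbb K$ of height at most $H$, for $H\ge3$.
* **Pila [21].** An absolutely irreducible polynomial of degree $D\ge2$ in three variables, with rational coefficients, has at most $C_{D,\delta}R^{1+1/D+\delta}$ integer zeros of modulus at most $R$.

**Proposition 2.8.** *Let $\Omega$ and $b$ be as in Theorem 1.4. Some nonzero multiple of the row matrix $b$ has exponent $3/2$.*

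*Proof.* After multiplying $b$ by an integer, we may assume that its entries are algebraic integers in a real number field $\mathbb K$ of degree $\mathsf d$. Up to the scaling factors $\pi^2$ and $\pi$, the set to be interpolated is

$$Y=\{(|v|^2,b\cdot v):v\in\mathbb Z^3,\ |v|\le R\}.$$

Distinct $v$ give distinct points. These points are $cR^{-\mathsf d}$-separated, because the field norm of a nonzero algebraic integer has modulus at least one. Fix $\delta\in(0,1)$, let $R$ be a large integer, and put $k=\lceil R^{3/2+\delta}\rceil$.

*Step 1: a curve of bounded degree contains at most $k$ points of $Y$.* Let $F\ne0$ have algebraic coefficients and degree at most a fixed $D_0$. Factor the nonzero polynomial $F(|v|^2,b\cdot v)$ over $\overline{\mathbb Q}$.

Suppose that a factor is not proportional to a rational polynomial. Its integer zeros are also zeros of a conjugate that is not proportional to it. They lie on a curve of bounded degree, so there are $O(R)$ of them.

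A rational factor cannot be linear. Indeed, $b$ is not normal to a rational plane, so $v\mapsto(|v|^2,b\cdot v)$ maps such a plane onto a set with nonempty interior.

By Pila's theorem, each remaining factor has $O(R^{3/2+\delta/2})$ integer zeros. This proves the claim for large $R$.

*Step 2: a rank bound.* Let $Y'\subset Y$ be nonempty, and let $h$ be the rank of the evaluation map on $Y'$ for polynomials of degree at most $2k$. We claim that $\#Y'\le CR^\delta h$.

By a dimension count, some nonzero polynomial over $\mathbb K$ of degree at most $\sqrt{2h}\le k$ vanishes on $Y'$. Let $F_i$ be its distinct irreducible factors over $\overline{\mathbb Q}$, and let $D_i$ be their degrees. Then $\sum D_i^2\le2h$.

The points of $Y$ have height at most $CR^2$. Choose $D_0$ large in terms of $\delta$ and $\mathbb K$. If $D_i>D_0$, the curve $F_i=0$ contains at most $CD_i^2R^\delta$ points of $Y$. This follows from [3] when the curve is defined over $\mathbb K$. Otherwise it follows from Bézout's theorem, applied to the curve and a conjugate. These curves thus contain at most $CR^\delta h$ points in total.

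Now number the factors of degree at most $D_0$ as $F_1,F_2,\dots$. For a point $y\in Y'$ on one of these curves, let $i(y)$ be the first index with $F_i(y)=0$. Multiply $\prod_{i<i(y)}F_i$ by affine functions that vanish at the other points $y'$ with $i(y')=i(y)$, but not at $y$. By Step 1, the product has degree at most $2k$. It is nonzero at $y$, and it vanishes at every $y'\ne y$ with $i(y')\le i(y)$. These products give an invertible triangular evaluation matrix, so there are at most $h$ such points. This proves the claim.

*Step 3: bounds on the coefficients.* Choose $h$ points of $Y'$ and $h$ monomials of degree at most $2k$ whose evaluation matrix is invertible. Let $\mathcal F$ consist of the combinations of these monomials with coefficients in $\{1,\dots,N\}$, where $N=R^{C_1k}$. At each chosen point, put $X_y(F)=F(y)$. The joint map takes $N^h$ values.

Each $F(y)$ is an algebraic integer whose conjugates have modulus at most $NR^{Ck}$. For large $C_1$, the map $X_y$ therefore takes at most $N^{2\mathsf d}$ values. Lemma 2.3, with $\Theta=\sqrt N$, gives a set $Y^*$ of at least $h/(4\mathsf d)$ points.

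For each $y\in Y^*$, a difference of two elements of $\mathcal F$ vanishes on $Y^*\setminus\{y\}$ and is nonzero at $y$. By the field norm, its value at $y$ has modulus at least $N^{-2\mathsf d}$. So $Y^*$ is $Ck\log R$-interpolating, and $\#Y^*\ge cR^{-\delta}\#Y'$.

Repeating this selection splits $Y$ into at most $CR^\delta\log R$ such sets. By Lemma 2.2(b), $Y$ is $CR^{3/2+3\delta}$-interpolating. ∎

## 3. Internal null controllability on thin tubes

We now deduce an observability inequality that is uniform in $\varepsilon$ and includes the value $\varepsilon=0$. Write $\mathcal X_T=L^2((0,T)\times\Sigma\times G)$.

**Proposition 3.1.** *Suppose that $\Pi$ is the row space of a matrix $B$ with exponent $\sigma\in[1,2)$, and let $\gamma'>\sigma/(2-\sigma)$. Then*

$$\|e^{-T\mathcal A}f\|\le\exp(CT^{-\gamma'})\,\|\mathcal O_\varepsilon e^{-t\mathcal A}f\|_{\mathcal X_T}\tag{3.1}$$

*for all $f\in\mathcal V$, $0<T\le1$ and $0\le\varepsilon\le\varepsilon_0$.*

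*Proof.* *Step 1: an estimate for holomorphic functions.* There are $\varrho,C_0>1$, depending only on $d$, with the following property. If a holomorphic function $V$ with values in a Hilbert space is bounded by $A$ on the polydisc of radius $\varrho$ in $\mathbb C^{1+d}$, then

$$\sup_{|w|_\infty\le1}\|V(w)\|\le C_0^p\,\|V\|_{L^2((-1,1)^{1+d})}+e^{-p}A\qquad\text{for all integers }p\ge1.\tag{3.2}$$

Indeed, for polynomials of degree less than $p$, expansion in Legendre polynomials gives (3.2) without the last term. The Taylor remainder of order $p$ is at most $2A\varrho^{-p}$ on the unit polydisc. It suffices to take $\varrho$ large.

*Step 2: an estimate on one time interval.* We show that there are $\theta,M_*>0$ such that

$$\|e^{-\tau\mathcal A}f\|\le e^M\mathcal E+e^{-\theta M/2}\|f\|,\qquad\mathcal E=\|\mathcal O_\varepsilon e^{-t\mathcal A}f\|_{\mathcal X_\tau},\tag{3.3}$$

whenever $0<\tau\le1$ and $M\ge M_*\tau^{-\gamma'}$.

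Assume that $\|f\|=1$. Define $\sigma'\in(\sigma,2)$ by $\gamma'=\sigma'/(2-\sigma')$, and put $R=\sqrt{M/\tau}$. If $M_*\ge1$, then

$$M\ge R^{\sigma'},\qquad\tau^{-1}\le R^2,\qquad R\ge\sqrt{M_*}.$$

Choose $r>0$ such that $x_0+B^{\mathsf T}(-r,r)^d\subset\Sigma$. By (2.2),

$$U(t,s):=\mathcal O_\varepsilon e^{-t\mathcal A}f(x_0+B^{\mathsf T}s,\cdot)=\sum_zc_z\,e^{-\lambda t+is\cdot B\xi},\qquad c_z=(f,\Phi)\,w_{z,\varepsilon}\ \text{ for }z\in\mathcal Z(\Phi).$$

Let $U_R$ be the sum of the terms with $\lambda\le R^2$. For $t\ge\tau/2$ and real $s$, (2.3) gives

$$\|U-U_R\|_{L^2(G)}\le C\tau^{-C}e^{-M/4}\le e^{-M/5},$$

provided that $M_*$ is large.

Consider $V(w_0,w')=U_R\big(\frac{3\tau}4+\frac{\tau w_0}{4\varrho},rw'\big)$. It is bounded by $e^{CR}$ on the polydisc of radius $\varrho$. Its $L^2$ norm on the real unit cube is at most $C\tau^{-1/2}\mathcal E+Ce^{-M/5}$. Apply (3.2) with $p=\lceil\theta M\rceil$, where $\theta=1/(10+10\log C_0)$. We obtain

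$$\sup_{|w|_\infty\le1}\|V(w)\|\le e^{CR}\big(e^{M/10}\mathcal E+e^{-\theta M}\big).$$

The frequencies of $U_R$ form a $D$-interpolating set, with $D=CR^{(\sigma+\sigma')/2}$. If $F_z$ is the Lagrange polynomial of $z_B$, then

$$c_z\,e^{-3\lambda\tau/4}=F_z(-\partial_t,-i\partial_s)\,U_R(3\tau/4,0).$$

Cauchy's inequalities bound each derivative of order at most $D$ by $(CD/\tau)^D\sup_{|w|_\infty\le1}\|V\|$. We now use the lower bound in (2.3) and sum over the $O(R^n)$ eigenfunctions with $\lambda\le R^2$. The remaining eigenfunctions contribute at most $e^{-M}$. Hence

$$\|e^{-\tau\mathcal A}f\|\le e^{CD\log R}\big(e^{M/10}\mathcal E+e^{-\theta M}\big)+e^{-M}.$$

Since $D\log R=o(R^{\sigma'})$ and $R^{\sigma'}\le M$, this gives (3.3) for large $M_*$.

*Step 3: iteration.* We use Miller's form [19] of the Lebeau–Robbiano iteration [17]. Put

$$q=1+\theta/4,\qquad\tau_l=T(1-q^{-1/\gamma'})\,q^{-l/\gamma'},\qquad M_l=M_*\tau_l^{-\gamma'}=M_0q^l.$$

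Let $t_0=T$ and $t_{l+1}=t_l-\tau_l$, so that $t_l\to0$. Write $\mathcal E_T=\|\mathcal O_\varepsilon e^{-t\mathcal A}f\|_{\mathcal X_T}$. Applying (3.3) to $e^{-t_{l+1}\mathcal A}f$ gives

$$\|e^{-t_l\mathcal A}f\|\le e^{M_l}\mathcal E_T+e^{-\theta M_l/2}\|e^{-t_{l+1}\mathcal A}f\|.$$

Since $\frac\theta2\sum_{i<l}M_i=2(M_l-M_0)$, iteration yields

$$\|e^{-T\mathcal A}f\|\le\mathcal E_T\sum_{l\ge0}e^{2M_0-M_l}\le Ce^{2M_0}\mathcal E_T.$$

As $M_0=CT^{-\gamma'}$, this is (3.1). ∎

For $T>1$, the inequality holds with the constant of $T=1$, because the semigroup is contractive.

We finish this section by constructing the controls. For $\varepsilon>0$, associate with an internal control $h$ the function

$$\tilde h(t,x,\zeta)=\varepsilon^{n-d+\beta}h(t,x+\varepsilon\zeta),\qquad\text{so that}\qquad\|\tilde h\|_{\mathcal X_T}=\varepsilon^{\beta+(n-d)/2}\|h\|.$$

By Duhamel's formula, $h$ solves (1.1) if and only if

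$$(u_0,e^{-T\mathcal A}f)+\big(\tilde h,\mathcal O_\varepsilon e^{-(T-t)\mathcal A}f\big)_{\mathcal X_T}=0\qquad\text{for all }f\in\mathcal V.\tag{3.4}$$

For $\varepsilon=0$, condition (3.4) says that $\int_G\tilde h\,\psi\,d\zeta$ is a null control on $\Sigma$.

By the Riesz representation theorem, (3.4) is solvable exactly when the quantity

$$N_\varepsilon=\sup\big\{(u_0,e^{-T\mathcal A}f):\ f\in\mathcal V,\ \|\mathcal O_\varepsilon e^{-t\mathcal A}f\|_{\mathcal X_T}\le1\big\}\tag{3.5}$$

is finite. In that case there is a unique solution $\tilde h_\varepsilon$ of minimal norm, and its norm is $N_\varepsilon$. If $g$ is the minimal null control on $\Sigma$, then $\tilde h_0=g\psi/\|\psi\|^2_{L^2(G)}$.

It follows that $\mathcal K(T)$ is the best constant in the inequality

$$\|e^{-T\mathcal A}f\|\le\mathcal K(T)\,\|\mathcal Oe^{-t\mathcal A}f\|_{L^2((0,T)\times\Sigma)},\qquad f\in\mathcal V.\tag{3.6}$$

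If $\mathcal K(T)=\infty$, the uniform boundedness principle gives an initial datum with no null control.

## 4. Proof of the main results

Two more lemmas are needed. The first gives the negative results, and the second gives the passage to the limit.

**Lemma 4.1.** *Let $\Sigma$ be any disc in configuration (I) or (B). If $n\ge2d+2$, then $\mathcal K(T)=\infty$ for every $T>0$. If $n\le2d+1$, then $\mathcal K(T)\ge\exp(cT^{-\gamma})$ for small $T$.*

*Proof.* For large $R$, the eigenfunctions with $\lambda\le R^2$ span a space of dimension at least $c_0R^n$. Put $p=\lceil e^2R^2T\rceil$, and let $q\ge1$ be an integer with $pq^d<c_0R^n$. For a unit vector $f$ in this space, write

$$U(t,s)=\mathcal Oe^{-t\mathcal A}f(x_0+s)=\sum_zc_z\,e^{-\lambda t+i\xi\cdot s},\qquad s\in\Pi,\qquad\sum_z|c_z|\le R^C.$$

Consider the conditions $\partial_t^j\partial_s^{\mathbf a}U(0,0)=0$ for $j<p$ and $|\mathbf a|<q$. They form at most $pq^d$ real linear equations, so some unit vector $f$ satisfies them all.

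For this $f$, the sum vanishes if we replace $e^{-\lambda t}$ and $e^{i\xi\cdot s}$ by their Taylor polynomials of degrees $p-1$ and $q-1$. On $(0,T)\times\Sigma$, the two Taylor remainders are at most $(R^2T)^p/p!\le e^{-p}$ and $(CR/q)^q$. On the other hand, $\|e^{-T\mathcal A}f\|\ge e^{-R^2T}\ge e^{-p/7}$. By (3.6),

$$\mathcal K(T)\ge\frac{e^{-p/7}}{\sqrt T\,R^C\big(e^{-p}+(CR/q)^q\big)}.\tag{4.1}$$

Suppose that $n\ge2d+2$, and fix $T$. We may take $q=\lfloor c_TR^2\rfloor$, with $c_T>0$ small. Then $(CR/q)^q\le e^{-p}$ for large $R$, and the right-hand side of (4.1) tends to infinity.

Suppose that $n\le2d+1$. Take $q=p$, and define $R$ by $R^2T=c_1R^{n/(d+1)}$, with $c_1>0$ small. As $T\to0$, we have $R\to\infty$, $p^{d+1}<c_0R^n$ and $p\asymp T^{-\gamma}$. Also $p/R\to\infty$, since $n>d+1$. So (4.1) gives $\mathcal K(T)\ge e^{p/2}$ for small $T$. ∎

**Lemma 4.2.** *Under the hypothesis of Proposition 3.1, for every $T>0$ and every $u_0\in L^2(\Omega)$, we have $\tilde h_\varepsilon\to\tilde h_0$ strongly in $\mathcal X_T$.*

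*Proof.* In this proof, constants may depend on $T$ and $u_0$. By (3.1), the family $(\tilde h_\varepsilon)$ is bounded. By (2.3), each of its weak limit points solves (3.4) with $\varepsilon=0$. Since $\tilde h_0$ is the unique solution of minimal norm, it suffices to show that $\limsup_{\varepsilon\to0}N_\varepsilon\le N_0$.

Choose $f_\varepsilon\in\mathcal V$ such that

$$\|\mathcal O_\varepsilon e^{-t\mathcal A}f_\varepsilon\|_{\mathcal X_T}\le1,\qquad(u_0,e^{-T\mathcal A}f_\varepsilon)\ge N_\varepsilon-\varepsilon.$$

Inequality (3.1) holds in arbitrarily short times. So, for each $t>0$, the family $e^{-t\mathcal A}f_\varepsilon$ is bounded in $L^2(\Omega)$. By (2.3) and dominated convergence, $(\mathcal O_\varepsilon-\mathcal O_0)e^{-t\mathcal A}$ tends to zero in operator norm for each $t>0$. Hence, for fixed $\delta\in(0,T)$,

$$\sup_{t\ge\delta}\|(\mathcal O_\varepsilon-\mathcal O_0)e^{-t\mathcal A}f_\varepsilon\|_{L^2(\Sigma\times G)}\longrightarrow0.$$

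Put $f'_\varepsilon=e^{-\delta\mathcal A}f_\varepsilon$. The bound on $e^{-T\mathcal A/2}f_\varepsilon$ controls the solution on the time interval $(T,T+\delta)$. We obtain

$$\|\mathcal O_0e^{-t\mathcal A}f'_\varepsilon\|^2_{\mathcal X_T}\le1+C\delta+o(1),\qquad(u_0,e^{-T\mathcal A}f'_\varepsilon)\ge N_\varepsilon-\varepsilon-C\delta,$$

with $C$ independent of $\delta$. By (3.5), $\limsup N_\varepsilon\le N_0\sqrt{1+C\delta}+C\delta$. Now let $\delta\to0$. ∎

**Proof of Theorem 1.3.** Part (a) and the lower bound in (1.4) follow from Lemma 4.1.

Let $n\le2d+1$. The set $\mathcal B$ contains a rotation invariant ball of matrices, and the row space of a uniformly distributed matrix in that ball is uniformly distributed. By Proposition 2.7, almost every $\Pi$ therefore satisfies the hypothesis of Proposition 3.1. The exponent is $\sigma=n/(d+1)$ in (I) and $\sigma=2n/(n+1)$ in (B), so $\sigma/(2-\sigma)=\gamma^*$ in both cases. This hypothesis does not involve $x_0$, $r_0$ or $T$. Taking $\varepsilon=0$ in (3.1) completes the proof of (b).

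The convergence of the controls in (c) is Lemma 4.2. Together with (2.3) and Duhamel's formula, it gives $(u_\varepsilon(t),f)\to\langle u(t),f\rangle$ for $f\in\mathcal V$.

Finally, consider configuration (I) with $n=3$. Let $F\in L^2(Q)$ involve finitely many eigenfunctions, and put $v(t)=\int_t^Te^{-(t'-t)\mathcal A}F(t')\,dt'$. Then

$$\int_0^T\langle u_\varepsilon-u,F\rangle\,dt=(\tilde h_\varepsilon,\mathcal O_\varepsilon v)_{\mathcal X_T}-(\tilde h_0,\mathcal O_0v)_{\mathcal X_T}.$$

We have $\|v\|_{L^2(0,T;H^2(\Omega))}\le C\|F\|$, and $H^2(\Omega)$ embeds in $C^{1/2}(\overline\Omega)$. So the right-hand side is at most

$$C\big(\|\tilde h_\varepsilon-\tilde h_0\|+\sqrt\varepsilon\,\|\tilde h_\varepsilon\|\big)\|F\|.$$

Hence $u\in L^2(Q)$ and $u_\varepsilon\to u$ in $L^2(Q)$. ∎

**Proof of Theorem 1.4.** By Proposition 2.8, the hypothesis of Proposition 3.1 holds with $\sigma=3/2$, for which $\sigma/(2-\sigma)=3$. The rest of the preceding proof is unchanged. ∎

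## 5. Further extensions and open questions

### 5.1. Exceptional directions

Some condition on the direction is necessary. Consider an interior segment parallel to an edge of a three-dimensional box. By separation of variables, observability from this segment would imply observability from a point in a rectangle, which Müntz's theorem excludes. We have not characterized the directions that work. It would be interesting to know whether some directions have a finite, positive minimal time, as some points do in [9].

### 5.2. Other domains

Our proof uses the product structure of the box, and Theorem 1.3(b) does not hold in every domain. In a three-dimensional ball, every segment lies in a plane of symmetry, and the eigenfunctions that are odd with respect to that plane vanish on it. We do not know whether a segment controls the heat equation in a generic smooth domain of $\mathbb R^3$.

### 5.3. The degenerate problem

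In configuration (B) with $n\le2d$, the two exponents in (1.4) differ, and we have not determined the true cost. Our argument also leaves open operators that degenerate in every variable, such as the higher-dimensional analogues of the one in [2, Section 5.2]. The restrictions of their eigenfunctions to an oblique segment are no longer finite exponential sums.

## A. Appendix

Here we prove Lemma 2.6 by a standard argument with Weyl sums. Let $\mathcal N$ be the number to be estimated, and put $S_i(t)=\sum_{j\in I_i}e^{itq_i(j)}$. The Fejér kernel

$$\int_{|t|\le1/W}W(1-W|t|)\,e^{ity}\,dt$$

is nonnegative, and it is at least $1/2$ for $|y|\le W$. Therefore

$$\mathcal N\le4W\int_0^{1/W}\prod_i|S_i(t)|\,dt.\tag{A.1}$$

**Lemma A.1.** *Let $S$ be one of these sums, with $\rho\ge2$ terms. For $0<\theta\le1$,*

$$\Big(\frac1\theta\int_{\theta/2}^\theta|S|^4\,dt\Big)^{1/4}\le C\log(2\rho)\,s(\rho,\theta),\qquad s(\rho,\theta)=\min\big(\rho,\ \sqrt\rho+\theta^{-1/2}\big).$$

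*Proof.* Write the leading coefficient of the phase as $2\pi x$, so that $x$ is a fixed nonzero multiple of $t$. Suppose that $|x-a/v|\le v^{-2}$, where $a$ and $v$ are coprime and $1\le v\le\rho^2$. Weyl's inequality [20, Chapter 3] states that

$$|S|^2\le C\log(2\rho)\,\big(\rho^2/v+\rho+v\big),$$

uniformly in the lower-order coefficients.

Put $V_0^2=C_0^2(\rho+1/\theta)\log(2\rho)$, with $C_0$ large. Suppose that $t\in[\theta/2,\theta]$ and $|S(t)|>V$, where $V_0\le V\le\rho$. Put $P=V^2/(C_0\log(2\rho))$, so that $C_0(\rho+1/\theta)\le P\le\rho^2$.

Dirichlet's theorem gives coprime $a$ and $v$ with $1\le v\le P$ and $|x-a/v|\le1/(vP)$. Weyl's inequality then forces $v\le C\rho^2\log(2\rho)/V^2$. Since $|x|\asymp\theta$ and $1/P\le\theta/C_0$, we also have $0<|a|\le Cv\theta$.

Summing the lengths of the corresponding intervals, we find that these values of $t$ form a set of measure at most $C\theta\rho^2\log^2(2\rho)\,V^{-4}$. Integration in $V$ gives

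$$\frac1\theta\int_{\theta/2}^\theta|S|^4\,dt\le V_0^4+C\rho^2\log^3(2\rho).$$

Together with the trivial bound $|S|\le\rho$, this proves the lemma. ∎

*Proof of Lemma 2.6.* The range $t\le(\rho')^{-n}$ contributes at most $4W$ to (A.1). Cover the remaining range by $O(\log2\rho')$ intervals $[\theta/2,\theta]$ with $\theta\le1/W$. Write $s=s(\rho,\theta)$ and $s'=s(\rho',\theta)$. From the definition,

$$s^2\le4\rho\,\theta^{-1/2},\qquad s'^2\le4\rho'\theta^{-1/2},\qquad\theta s^2\le2(1+\theta\rho).$$

We apply Hölder's inequality and Lemma A.1 on each interval, and we omit the logarithmic factors.

For $n=3$, the contribution of one interval is at most a constant times

$$W\theta s^2s'\le W\theta^{1/2}s^2+W\theta s^2\sqrt{\rho'}\le4W\rho+2\sqrt{\rho'}\,(W+\rho).$$

For $n\ge4$, we bound $n-4$ of the sums $S_1,\dots,S_{n-1}$ by $\rho$. The contribution is then at most a constant times

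$$W\theta\rho^{n-4}s^3s'\le16\,W\rho^{\,n-5/2}\sqrt{\rho'}.$$

Summing over the intervals completes the proof. ∎

## References

[1] F. Alabau-Boussouira, P. Cannarsa, G. Fragnelli, Carleman estimates for degenerate parabolic operators with applications to null controllability, *J. Evol. Equ.* 6 (2006), 161–204.

[2] B. S. V. Araújo, R. Demarque, L. Viana, Boundary null controllability of degenerate heat equation as the limit of internal controllability, arXiv preprint (2021).

[3] G. Binyamini, R. Cluckers, F. Kato, Sharp bounds for the number of rational points on algebraic curves and dimension growth, over global fields, *Proc. London Math. Soc.* 130 (2025).

[4] N. Burq, I. Moyano, Propagation of smallness and control for heat equations, *J. Eur. Math. Soc.* 25 (2023); arXiv:1912.07402.

[5] P. Cannarsa, P. Martinez, J. Vancostenoble, The cost of controlling weakly degenerate parabolic equations by boundary controls, *Math. Control Relat. Fields* 7 (2017); arXiv:1511.06857.

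[6] P. Cannarsa, P. Martinez, J. Vancostenoble, The cost of controlling strongly degenerate parabolic equations, *ESAIM Control Optim. Calc. Var.* 26 (2020); arXiv:1801.01380.

[7] C. Castro, E. Zuazua, Unique continuation and control for the heat equation from an oscillating lower dimensional manifold, *SIAM J. Control Optim.* 43 (2004/05).

[8] F. W. Chaves-Silva, J.-P. Puel, M. C. Santos, Boundary null controllability as the limit of internal controllability: the heat case, *ESAIM Control Optim. Calc. Var.* 26 (2020).

[9] S. Dolecki, Observability for the one-dimensional heat equation, *Studia Math.* 48 (1973), 291–305.

[10] C. Fabre, Exact boundary controllability of the wave equation as the limit of internal controllability, *SIAM J. Control Optim.* 30 (1992), 1066–1086.

[11] J. Galkowski, M. Léautaud, Control from an interior hypersurface, *Trans. Amer. Math. Soc.* 373 (2020); arXiv:1711.03939.

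[12] P. Germain, I. Moyano, H. Zhu, On the vanishing of eigenfunctions of the Laplacian on tori, arXiv:2406.19925.

[13] A. W. Green, K. Le Balc'h, J. Martin, M.-A. Orsoni, On the dimension of observable sets for the heat equation, arXiv:2407.20954.

[14] M. Gueye, Exact boundary controllability of 1-D parabolic and hyperbolic degenerate equations, *SIAM J. Control Optim.* 52 (2014), 2037–2054.

[15] V. Hernández-Santamaría, S. Majumdar, L. de Teresa, Boundary null controllability of a class of 2-d degenerate parabolic PDEs, arXiv:2412.08767.

[16] S. Huang, G. Wang, M. Wang, Observability inequality, log-type Hausdorff content and heat equations, arXiv:2411.11573.

[17] G. Lebeau, L. Robbiano, Contrôle exact de l'équation de la chaleur, *Comm. Partial Differential Equations* 20 (1995), 335–356.

[18] C. Letrouit, From internal to pointwise control for the 1D heat equation and minimal control time, *Systems Control Lett.* 133 (2019); arXiv:2002.02398.

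[19] L. Miller, A direct Lebeau–Robbiano strategy for the observability of heat-like semigroups, *Discrete Contin. Dyn. Syst. Ser. B* 14 (2010), 1465–1485.

[20] H. L. Montgomery, *Ten Lectures on the Interface between Analytic Number Theory and Harmonic Analysis*, CBMS Regional Conference Series 84, American Mathematical Society, 1994.

[21] J. Pila, Density of integral and rational points on varieties, *Astérisque* 228 (1995), 183–187.

[22] G. N. Watson, *A Treatise on the Theory of Bessel Functions*, 2nd ed., Cambridge University Press, 1944.
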